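# Signalling and Control in Nonlinear Minimum-Phase Systems with Small Noise: Capacity and a Separation Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We evaluate the control-coding capacity of nonlinear partially observable stochastic systems as the noise level $\sigma$ tends to zero. The systems are smooth and minimum phase, with $p$ inputs, $p$ outputs and an invertible direct feedthrough. The noise is additive, Gaussian and nondegenerate, and the cost is detectable and of quadratic growth. The open loop may be unstable. For every budget $\kappa$ above the least noiseless cost, we prove that the operational capacity is $p\log(1/\sigma)+V_0(\kappa)+\sigma V_1(\kappa)+o(\sigma)$. No information stability is assumed. To this order the problem separates into a Riccati recursion for estimation, a linear eigenvalue problem for control, and a causal optimal transport problem for signalling. We then determine exactly when $V_1>0$, and we evaluate $V_1$ for linear-quadratic Gaussian systems and for a family of nonlinear autoregressive systems in this class.

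## I. Introduction, Main Results, Literature

A controller can use its plant as a communication channel. The largest reliable rate compatible with a given control cost is the *control-coding (CC) capacity*. Charalambous and Louka [1] studied it for nonlinear partially observable stochastic systems (N-POSS). In the linear-quadratic Gaussian case (LQG-POSS) they found finite-dimensional optimal strategies that separate into estimation, control and signalling. In the nonlinear case their result is a limit of optimization problems involving the nonlinear filter, and it requires information stability.

This leaves two questions for nonlinear systems: what is the value of the capacity, and does a separation principle hold? We answer both at small noise for minimum-phase systems, up to and including the first order at which the signalling part of the strategy contributes.

### A. Problem Formulation and Main Results

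*1) The N-POSS.* Let $X_t\in\mathbb R^d$ and $A_t,Y_t\in\mathbb R^p$ satisfy

$$X_{t+1}=f(X_t,A_t,Y_t)+\sigma W^x_t,\qquad Y_t=A_t+h(X_t)+\sigma W^y_t, \tag{I.1}$$

$$\frac1n\,\mathbf E\sum_{t=1}^n\gamma(X_t,A_t)\le\kappa . \tag{I.2}$$

The vectors $W_t=(W^x_t,W^y_t)$ are i.i.d. $\mathcal N(0,K_W)$ and independent of $X_1$. A feedthrough $DA_t$ with $D$ invertible reduces to (I.1) by renaming the input. The *inverse system* is $\bar f(s,y)=f(s,y-h(s),y)$.

**Assumptions I.1.**

(A1) The maps $f,h$ are $C^3$, with bounded derivatives of orders 1 to 3. The cost $\gamma\ge0$ is $C^2$, with bounded Hessian. Also $K_W\succ0$ and $\mathbf E|X_1|^4<\infty$.

(A2) *Minimum phase.* $\|\partial_s\bar f\|\le r<1$ everywhere.

(A3) *Detectable cost.* For some matrix $\Xi\succeq0$ and some $c>0$,
$$\ell(s,y):=\gamma(s,y-h(s))+|s|_\Xi^2-|\bar f(s,y)|_\Xi^2\ \ge\ (|s|^2+|y|^2)/c-c .$$

Here $|s|^2_\Xi=s^T\Xi s$. An unstable example is $f=2x+\frac12\sin x+2a$, $h=x$, $\gamma=x^2+a^2$.

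*Operational protocol.* A *strategy* has the form $A_t=a_t(\Theta,Y^{t-1})$, with $\Theta$ independent of $X_1$ and the noise. A *code* consists of a strategy in which $\Theta$ is a uniform message, and a decoder that sees $Y^n$. The capacity $C^\sigma_{FB}(\kappa)$ is the supremum of the rates, in nats, of code sequences that satisfy (I.2) and have vanishing average error probability.

Let $\kappa_0$ be the lower limit, as $n\to\infty$, of the least $n$-step average cost of the noiseless system started at $0$.

*Main results.* Under Assumptions I.1 and for $\kappa>\kappa_0$, we show the following.

*1.1) Theorem II.1.(a).* As $\sigma\to0$,
$$C^\sigma_{FB}(\kappa)=p\log\frac1\sigma+V_0(\kappa)+\sigma V_1(\kappa)+o(\sigma). \tag{I.3}$$
The term $V_0$ comes from the principal eigenvalue of an integral operator on a finite-dimensional state space. The term $V_1$ is the value of a causal transport problem between the optimal output process and the filter innovations. Neither problem involves $\sigma$ or the nonlinear filter.

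*1.2) Theorem II.1.(b).* For every $\varepsilon>0$, strategies with a finite-dimensional statistic come within $\varepsilon\sigma$ of capacity for all small $\sigma$.

*1.3) Theorem IV.1.* We bound $V_1$ from both sides and characterize when it is positive. For contracting plants, codes without feedback lose the whole term $\sigma V_1$.

*2) Systems with a linear filter.* Theorem IV.2 gives two applications within the same class.

*2.1)* For the LQG-POSS, $V_1$ is the value of an extremal problem in $H^\infty$. It has a closed form for scalar systems.

*2.2)* For a scalar nonlinear autoregression with moving-average noise, the optimal coupling is an explicit quantile map.

### B. Relations to Past Literature

The closest nonlinear results are [1] and its sequel [2]. The latter gives a finite-horizon dynamic program whose state is a distribution over filter distributions, and its direct coding theorem assumes information stability. General multi-letter formulas appear in [3]. Finite, fully observed systems are treated in [4].

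For Gaussian channels, feedback capacity is characterized in [5]–[8]. Rips and Sabag [9] bound the capacity of the LQG-POSS by a convex program, and prove the bound tight for nondegenerate scalar systems. These results hold at every noise level, but they rest on the optimality of Gaussian inputs. We know of no earlier counterpart of (I.3) for nonlinear systems.

Several of our tools are borrowed.

- Correlating the input with past noise goes back to Butman [10]. The quantile map in 2.2) is a form of posterior matching [11].
- Small-noise filtering, conditionally Gaussian systems and the least-squares functional (II.7) are treated in [12], [13] and [14], respectively.
- The reduction of entropy-regularized control to an eigenvalue problem is as in [15]. Our moment bounds are in the spirit of [16].
- Causal transport is developed in [17], [18], and converses based on a reference output law in [19].
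- The Appendix uses asymptotic coupling [20] and the decay of inverses of band matrices [21].

## II. Information State and Separation Principle

Throughout, $\sigma\le1$. The constants $c<\infty$ and $\theta\in(0,1)$ may change from line to line. They do not depend on $n$, $\sigma$ or the strategy, and they are locally uniform in the multiplier $\lambda>0$.

A term $o(n)$ refers to $n\to\infty$ at fixed $\sigma$. It is uniform over the strategies considered and over initial laws with a given bound on $\mathbf E|X_1|^4$, and it is locally uniform in $\lambda$.

### A. Estimation

Both terminals can run the inverse system
$$S_{t+1}=\bar f(S_t,Y_t),\qquad \bar A_t=Y_t-h(S_t). \tag{II.1}$$
Let $F_t=\partial_xf$ and $B_t=\partial_af$, evaluated at $(S_t,\bar A_t,Y_t)$, and let $C_t=\partial h(S_t)$. Then $F_t-B_tC_t=\partial_s\bar f(S_t,Y_t)$. Define
$$\begin{aligned}K_t&=C_t\Sigma_tC_t^T+K_W^{yy},\qquad M_t=(F_t\Sigma_tC_t^T+K_W^{xy})K_t^{-1},\\ \Sigma_{t+1}&=F_t\Sigma_tF_t^T+K_W^{xx}-M_tK_tM_t^T .\end{aligned} \tag{II.2}$$
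The *common information state* is $\chi_t=(S_t,\Sigma_t)$. We write $\chi_{t+1}=T(\chi_t,Y_t)$ and $K_t=K(\chi_t)$, and we put $\rho_t=1+|S_t|+|Y_t|$.

The encoder also knows $\eta_t=(\bar A_t-A_t)/\sigma$ after time $t$. From it, the encoder computes an estimate $\hat e_t$ and an *innovation* $\nu_t$ by
$$\eta_t=C_t\hat e_t+K_t^{1/2}\nu_t,\qquad \hat e_{t+1}=(F_t-B_tC_t)\hat e_t+(M_t-B_t)K_t^{1/2}\nu_t . \tag{II.3}$$
We take $\hat e_1=0$ and, unless stated otherwise, $\chi_1=0$.

**Lemma II.1** (Forgetting). *For some $b>0$, the set $\mathbb S=\mathbb R^d\times\{0\preceq\Sigma\preceq bI\}$ is invariant under every map $T(\cdot,y)$. For all $\chi_1\in\mathbb S$ and all output sequences, the first two derivatives of $\chi_t$ with respect to $\chi_1$ have norm at most $c\theta^t$. So does any product of $t$ consecutive matrices $J_j=F_j-M_jC_j$.*

*Proof.* See Section VI-A. ∎

### B. Control

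For $\lambda>0$ define
$$\Phi_\lambda(\chi,y)=\lambda\ell(s,y)+\tfrac12\log\det\big(2\pi eK(\chi)\big),\qquad \mathcal L_\lambda w(\chi)=\int e^{-\Phi_\lambda(\chi,y)}w(T(\chi,y))\,dy .$$

**Lemma II.2** (The eigenvalue problem).

*(a) The limit $P(\lambda)=\lim\frac1n\log\mathcal L_\lambda^n1(0)$ exists locally uniformly and is strictly convex. For $\kappa>\kappa_0$, the minimum*
$$V_0(\kappa)=\min_{\lambda>0}\{P(\lambda)+\lambda\kappa\} \tag{II.4}$$
*is attained at a unique point $\lambda(\kappa)$.*

*(b) There is a unique positive, bounded, Lipschitz function $v$ on $\mathbb S$ with $\mathcal L_\lambda v=e^{P(\lambda)}v$ and $v(0)=1$. It satisfies $|s|^2/c-c\le-\log v\le c(1+|s|^2)$.*

*(c) The probability kernel*
$$q_\lambda(y|\chi)=e^{-\Phi_\lambda(\chi,y)-P(\lambda)}\,v(T(\chi,y))/v(\chi) \tag{II.5}$$
*is continuous in total variation in $(\lambda,\chi)$. The chain $Y_t\sim q_\lambda(\cdot|\chi_t)$, $\chi_{t+1}=T(\chi_t,Y_t)$ has an invariant law $\pi$, under which $\mathbf E\rho_t^2<\infty$. For every $L$, this is the only invariant law of the $L$-step chain.*

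*(d) For small $\sigma$, the kernel $q^\sigma_\lambda(\cdot|\chi)=q_\lambda(\cdot|\chi)*\mathcal N(0,\sigma^2K(\chi))$ satisfies*
$$q^\sigma_\lambda(y|\chi)\le \exp\{c\sigma^2(1+|s|+|y|)^2\}\,q_\lambda(y|\chi).$$

*Proof.* See Section VI-B. ∎

We use the same letters for the densities of $Y^n$ when these chains start from $\chi_1=0$. Thus
$$-\log q_\lambda(y^n)=nP(\lambda)+\sum_{t=1}^n\Phi_\lambda(\chi_t,y_t)-\log v(\chi_{n+1}). \tag{II.6}$$

### C. Signalling

Fix $\chi_1$ and $y^n$. They determine the nominal trajectory $(s,\bar a)$ through (II.1). Let
$$\mathcal H(x,a)=\frac12\sum_{t=1}^n\big|\big(x_{t+1}-f(x_t,a_t,y_t),\ y_t-a_t-h(x_t)\big)\big|^2_{K_W^{-1}} . \tag{II.7}$$
Let $\Lambda(x,a)$ be its Hessian in $(x_2,\dots,x_{n+1})$, and put $\Lambda=\Lambda(s,\bar a)$. The quadratic approximation of $\mathcal H(s+e,\bar a-\eta)$ is
$$\mathcal H_0(e,\eta)=\frac12\sum_{t=1}^n|w_t^0|^2_{K_W^{-1}},\qquad w^0_t=(e_{t+1}-F_te_t+B_t\eta_t,\ \eta_t-C_te_t).$$
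In $\mathcal H_0$, the variable $e_1$ is always replaced by $0$.

Given $\nu^n$, compute $\eta$ from (II.3). Let $m$ minimize $\mathcal H_0(\cdot,\eta)$, with $m_1=0$. Both $\eta$ and $m$ are linear in $\nu^n$. Define
$$\begin{aligned}G_n&=-\frac{d}{d\epsilon}\Big\{\lambda\sum_{t=1}^n\gamma(s_t+\epsilon m_t,\bar a_t-\epsilon\eta_t)+\frac12\log\det\Lambda(s+\epsilon m,\bar a-\epsilon\eta)\Big\}\Big|_{\epsilon=0}\\&=\sum_{t=1}^n g_{t,n}(\chi_1,y^n)^T\nu_t .\end{aligned} \tag{II.8}$$
The vector $g_{t,n}$ measures how the innovation $\nu_t$ changes the cost and the noise entropy when the outputs are held fixed. Let $g_t^{(k)}$ be the coefficient of $\nu_t$ in the same construction on the interval $[t-k,t+k]$, started from $\chi_{t-k}$.

**Definition II.1** (Causal coupling). A causal coupling is a stationary process $(\chi_t,Y_t,\nu_t)_{t\in\mathbb Z}$ with two properties.

(i) The process $(\chi_t,Y_t)$ is the stationary $q_\lambda$-chain.

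(ii) Each $\nu_t$ is $\mathcal N(0,I)$ and is independent of $\big((\chi_j,Y_j)_{j\le t},(\nu_j)_{j<t}\big)$.

An innovation may therefore be correlated with *later* outputs.

**Lemma II.3** (Locality).

*(a) We have $I/c\preceq\Lambda\preceq cI$.*

*(b) Along the stationary chain, $g_0^{(k)}$ converges in $L^2$ to a limit $g_0$.*

*(c) Fix $c_1,\varepsilon>0$. There are $k$ and a continuous, compactly supported function $\psi_t=\psi(\chi_{t-k},Y_{t-k},\dots,Y_{t+k},\nu_t)$ with the following properties. Every causal coupling satisfies $|\mathbf Eg_0^T\nu_0-\mathbf E\psi_0|\le\varepsilon$. Every random pair $(Y^n,\nu^n)$ with $\sum_t\mathbf E(\rho_t^2+|\nu_t|^4)\le c_1n$ satisfies*
$$\mathbf E|G_n|\le cn,\qquad\Big|\mathbf EG_n-\sum_{k<t\le n-k}\mathbf E\psi_t\Big|\le\varepsilon n+o(n).$$

*Proof.* See Section VI-C. ∎

With $\lambda=\lambda(\kappa)$, the signalling problem is
$$V_1(\kappa)=\sup\big\{\mathbf E\,g_0^T\nu_0:\ \text{causal couplings}\big\}. \tag{II.9}$$
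The independent coupling shows that $V_1\ge0$.

**Theorem II.1** (Capacity and separation principle). *Suppose Assumptions I.1 hold and $\kappa>\kappa_0$.*

*(a) The expansion (I.3) holds, with $V_0$ and $V_1$ given by (II.4) and (II.9).*

*(b) For each $\varepsilon>0$ there is an $L$ such that, for all small $\sigma$, the rate $C^\sigma_{FB}(\kappa)-\varepsilon\sigma$ is achieved by random coding over strategies*
$$A_t=Z_t-h(S_t)-\sigma C_t\hat e_t , \tag{II.10}$$
*used with periodic idle intervals and restarts. Here $Z_t$ is drawn from a time-dependent kernel that uses only $\chi_t$ and the preceding $L$ values of $(\chi,Y,\nu)$.*

Under (II.10) we have $Y_t=Z_t+\sigma K_t^{1/2}\nu_t$, so $Z_t$ is a target for the next output. The design proceeds in three stages. The estimator does not depend on the cost. The control problem then fixes the law of the target given past outputs. Finally, the signalling problem fixes how the target depends on past innovations.

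## III. Characterization of $C_{FB}$ at Small Noise

We prove Theorem II.1 in five steps.

*Step #1. A conditionally Gaussian reference system.* For a given strategy, define
$$\tilde p(y^n|\Theta)=\prod_{t=1}^n\sigma^{-p}\det(2\pi K_t)^{-1/2}e^{-|\nu_t|^2/2}.$$
This is a probability density, because $K_t$ and $Y_t-\sigma K_t^{1/2}\nu_t$ are functions of $(\Theta,Y^{t-1})$. Let $\tilde{\mathbf P}$ be the resulting law of $(\Theta,Y^n)$. Under $\tilde{\mathbf P}$, the $\nu_t$ are i.i.d. $\mathcal N(0,I)$ and independent of $\Theta$. The symbols $\mathbf P$ and $\mathbf E$ refer to the true system.

Put $e_t=(X_t-S_t)/\sigma$ and $\xi_t=|e_t|+|\eta_t|+|W_t|$.

**Lemma III.1** (Reference system). *Every strategy satisfies*
$$\xi_t+|\nu_t|\le c\theta^t|X_1|/\sigma+c\sum_{j\le t}\theta^{t-j}|W_j|, \tag{III.1}$$
$$D(\mathbf P_{\Theta,Y^n}\|\tilde{\mathbf P})\le\mathbf E\log\frac{p(Y^n|\Theta,X_1)}{\tilde p(Y^n|\Theta)}\le c\sigma^2n+o(n). \tag{III.2}$$

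*Proof.* Since $A_t=Y_t-h(X_t)-\sigma W^y_t$, we have $|X_{t+1}-\bar f(X_t,Y_t)|\le c\sigma|W_t|$. Hence
$$|e_{t+1}|\le r|e_t|+c|W_t|,\qquad |\eta_t|\le c(|e_t|+|W_t|).$$
Also $\hat e_{t+1}=J_t\hat e_t+(M_t-B_t)\eta_t$. Lemma II.1 now gives (III.1).

Write $e=(e_2,\dots,e_{n+1})$ and
$$\mathcal H_\sigma=\sigma^{-2}\mathcal H(X,A)=\tfrac12\sum_t|W_t|^2_{K_W^{-1}}.$$
Given $(\Theta,X_1)$, the maps $(y^n,e)\mapsto W^n$ and $(y^n,e)\mapsto w^0$ are triangular bijections with the same constant Jacobian. So the density of $(Y^n,e)$ is a constant times $e^{-\mathcal H_\sigma}$, and the same constant normalizes $e^{-\mathcal H_0}$.

For frozen coefficients, (II.2)–(II.3) is the Kalman filter of the linear system with noise $w^0$. Therefore
$$\mathcal H_0=\tfrac12\sum_t|\nu_t|^2+\tfrac12|e-m|_\Lambda^2 , \tag{III.3}$$
and integrating $e$ out of the second density gives $\tilde p$. By data processing, the middle term of (III.2) is at most $\mathbf E(\mathcal H_0-\mathcal H_\sigma)$.

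Let $\Delta_t=w^0_t-W_t$. Taylor's formula gives $|\Delta_t|\le c\xi_t$ for all $t$, and $|\Delta_t|\le c\sigma\xi_t^2$ for $t\ge2$.

The component $\Delta^y_t$ is a function of $(\Theta,X_1,W^{t-1})$. The component $\Delta^x_t$ is a function of these variables and $W^y_t$. The $x$-component of $K_W^{-1}W_t$ is uncorrelated with $W^y_t$, and hence independent of it. It follows that $\mathbf E\,\Delta_t^TK_W^{-1}W_t=0$, and so
$$\mathbf E(\mathcal H_0-\mathcal H_\sigma)=\tfrac12\sum_t\mathbf E|\Delta_t|^2_{K_W^{-1}}\le c\sigma^2n+o(n). \tag{III.4}$$
The first inequality in (III.2) is convexity of divergence. ∎

*Step #2. Expansion of the pay-off.* The bound (III.2) does not determine $\mathbf E|\nu_t|^2$ to order $\sigma$. We find the missing term by integrating by parts under the exact posterior law.

**Lemma III.2** (First-order expansion). *If $\sum_t\mathbf E\rho_t^2\le cn$, then*
$$\begin{aligned}\mathbf E\Big[\log\tilde p(Y^n|\Theta)-\lambda\sum_t\gamma(X_t,A_t)\Big]={}&np\log\frac1\sigma-\mathbf E\sum_t\Phi_\lambda(\chi_t,Y_t)-\lambda\mathbf E|S_{n+1}|^2_\Xi\\&+\sigma\mathbf EG_n+O(\sigma^2n)+o(n).\end{aligned} \tag{III.5}$$

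*Proof.* Write $\doteq$ for equality up to $O(\sigma^2n)+o(n)$. All gradients are taken in $e$.

Given $(\Theta,X_1,Y^n)$, the density of $e$ is proportional to $e^{-\mathcal H_\sigma}$. It has Gaussian tails, because (III.1) holds identically in $e$. The quantities $\Lambda$ and $m$ are fixed by the conditioning. Integration by parts gives
$$\mathbf E\,u^T\nabla\mathcal H_\sigma=0,\quad \mathbf E(e-m)^T\nabla\mathcal H_\sigma=nd,\quad \mathbf E|\nabla\mathcal H_\sigma|^2_{\Lambda^{-1}}=\mathbf E\operatorname{tr}(\Lambda^{-1}\nabla^2\mathcal H_\sigma), \tag{III.6}$$
where $u$ is any square-integrable function of $Y^n$.

Let $\delta=\nabla\mathcal H_\sigma-\nabla\mathcal H_0$. Its block at time $t$ is at most $c(\sigma\xi_t^2+|\Delta_t|+|\Delta_{t-1}|)$, so $\mathbf E|\delta|^2\doteq0$. Since $\Lambda(e-m)=\nabla\mathcal H_\sigma-\delta$, we have
$$|e-m|^2_\Lambda=2(e-m)^T\nabla\mathcal H_\sigma-|\nabla\mathcal H_\sigma|^2_{\Lambda^{-1}}+|\delta|^2_{\Lambda^{-1}} .$$
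By (III.4), $2\mathbf E\mathcal H_0\doteq n(p+d)$. Combining these facts with (III.3) and (III.6) gives
$$\mathbf E\sum_t|\nu_t|^2\doteq np+\mathbf E\operatorname{tr}\big(\Lambda^{-1}(\nabla^2\mathcal H_\sigma-\Lambda)\big).$$

The matrix $\nabla^2\mathcal H_\sigma=\Lambda(X,A)$ is block tridiagonal and does not depend on $X_1$. Expand it to first order around $(S,\bar A)$. By (A1), the remainder in block row $t$ is at most $c\sigma^2(\xi_{t-1}^2+\xi_t^2)$, with $\xi_{n+1}=0$.

Expand $\gamma(X_t,A_t)$ in the same way. The remainder is at most $c\sigma^2\xi_t^2$, and the linear term in $e_1$ has mean $o(n)$. Moreover,
$$\sum_t\gamma(S_t,\bar A_t)=\sum_t\ell(S_t,Y_t)+|S_{n+1}|_\Xi^2.$$
This proves (III.5) with $e$ in place of $m$ in (II.8).

The difference between the two versions is $\sigma u^T(e-m)$, where $u$ is a function of $Y^n$ and $|u|^2\le c\sum_t\rho_t^2$. By the first identity in (III.6) and Cauchy–Schwarz,
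$$\sigma\mathbf E\,u^T(e-m)=-\sigma\mathbf E\,u^T\Lambda^{-1}\delta\doteq0 .\qquad∎$$

*Step #3. Converse.* From now on $\lambda=\lambda(\kappa)$.

**Lemma III.3** (Upper bound). $C^\sigma_{FB}(\kappa)\le p\log(1/\sigma)+V_0+\sigma V_1+o(\sigma)$.

*Proof.* Summing (A3) and using Taylor's formula gives
$$\sum_t\rho_t^2\le c\sum_t\big(1+\gamma(X_t,A_t)+\sigma^2\xi_t^2\big).$$
So every sufficiently long code satisfying (I.2) has $\sum_t\mathbf E(\rho_t^2+|\nu_t|^4)\le cn$. If $R$ is achievable, Fano's inequality and (III.2) give
$$nR\le I(\Theta,X_1;Y^n)+o(n)\le H(Y^n)+\mathbf E\log\tilde p(Y^n|\Theta)+c\sigma^2n+o(n).$$

Choose $n'\in[n-\sqrt n-1,\,n-1]$ with $\mathbf E|S_{n'+1}|^2\le c\sqrt n$, and let $D_n=D(\mathbf P_{Y^{n'}}\|q_\lambda)$. For $t>n'$ use the bound
$$H(Y_t|Y^{t-1})-\mathbf E\Phi_\lambda(\chi_t,Y_t)\le\log\sup\mathcal L_\lambda1<\infty.$$
By (II.6) and Lemma II.2.(b),
$$H(Y^n)-\mathbf E\sum_t\Phi_\lambda(\chi_t,Y_t)\le nP(\lambda)-D_n+o(n).$$
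Lemma III.2 and (I.2) now yield
$$R\le p\log\frac1\sigma+V_0+\frac{\sigma\mathbf EG_n-D_n}{n}+c\sigma^2+\frac{o(n)}n . \tag{III.7}$$

Suppose the lemma is false. Then there are $\varepsilon>0$, a sequence $\sigma\to0$, and codes with
$$\sigma\mathbf EG_n-D_n\ge\sigma n(V_1+\varepsilon).$$
Take the lengths so large that every $o(n)$ term is below $\sigma^2n$. Since $\mathbf E|G_n|\le cn$, we get $D_n/n\to0$.

Shift the process $(\chi_t,Y_t,\nu_t)$ by a uniform random time in $\{1,\dots,n\}$. The moment bounds make the shifted laws tight. A subsequence therefore converges to a stationary process indexed by $\mathbb Z$. We check that the limit is a causal coupling.

(i) By the chain rule and Pinsker's inequality, the mean total variation distance between $\mathbf P_{Y_t|Y^{t-1}}$ and $q_\lambda(\cdot|\chi_t)$ tends to zero on average over $t$. Since $q_\lambda$ and $T$ are continuous, the limit is the stationary $q_\lambda$-chain.

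(ii) In the same way, (III.2) shows that the law of $\nu_t$ given $(\Theta,Y^{t-1})$ approaches $\mathcal N(0,I)$ on average. The variables $\chi^t$, $\nu^{t-1}$ and $Y_t-\sigma K_t^{1/2}\nu_t$ are functions of $(\Theta,Y^{t-1})$, and $\sigma K_t^{1/2}\nu_t\to0$ in probability. Testing against bounded Lipschitz functions gives property (ii).

By Lemma II.3.(c), $\mathbf EG_n/n\to\mathbf Eg_0^T\nu_0\le V_1$. This is a contradiction. ∎

*Step #4. Strategies that realize a coupling.* Fix $\varepsilon>0$. Take $k$ and $\psi$ from Lemma II.3.(c), with $c_1$ determined by (III.1) and (III.8) below. The constants in those two bounds do not depend on the choices made here.

Choose a causal coupling $\mathbf Q$ with $\mathbf E_{\mathbf Q}\psi_0>V_1-2\varepsilon$. Replace $\nu_t$ by $\sqrt{1-\tau}\,\nu_t+\sqrt\tau\,\nu_t'$, where the $\nu_t'$ are independent standard normal vectors and $\tau>0$ is small. This preserves causality and the strict inequality. It also gives $(Y^L,\nu^L)$ a Lebesgue density conditionally on $\chi_1$, for every $L$.

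Choose $L$ so large that $2k\|\psi\|_\infty\le\varepsilon L$ and
$$\Psi(\chi_1,Y^L,\nu^L)=\frac1L\sum_{k<t\le L-k}\psi_t\qquad\text{satisfies}\qquad\mathbf E_{\mathbf Q}\Psi>V_1-2\varepsilon .$$

Partition $\mathbb S$ into finitely many cells $E_0,E_1,\dots$ with $\pi$-null boundaries and $\pi(E_0)\|\psi\|_\infty\le\varepsilon$. The cells with $i\ge1$ have positive mass and lie in a fixed compact set. Their diameters are taken small, as required in the proof below.

In each such cell, choose a point $\chi^i$ at which the conditional mean of $\Psi$ is at least $\mathbf E_{\mathbf Q}[\Psi\,|\,\chi_1\in E_i]$. We can choose it so that the conditional law $\mathbf Q^i$ of $(Y^L,\nu^L)$ given $\chi_1=\chi^i$ has a density, is causal, and has the $q_\lambda$-chain from $\chi^i$ as its output marginal.

For $\lambda'$ near $\lambda$, define a strategy on consecutive blocks of length $L$. Suppose a block starts at $\chi\in E_i$ with $i\ge1$, and count time within the block. At time $t$ the encoder does the following.

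1. It draws a proposal $Z'_t$ from $\mathbf Q^i(dy_t|Y^{t-1},\nu^{t-1})$.
2. It converts $Z_t'$ into $Z_t$ by a maximal coupling of $\tilde{\mathbf P}(Z'_t\in\cdot\,|\chi,Y^{t-1})$ with $q_{\lambda'}(\cdot|\chi_t)$.
3. It applies the input (II.10).

If $\chi\in E_0$, the encoder draws $Z_t$ directly from $q_{\lambda'}(\cdot|\chi_t)$. The seed $\Theta$ is the list of independent uniform variables used in these draws.

By construction, under $\tilde{\mathbf P}$ the target $Z_t$ has law $q_{\lambda'}(\cdot|\chi_t)$ given all past outputs. Hence *the $\tilde{\mathbf P}$-density of $Y^n$ is exactly $q^\sigma_{\lambda'}$*.

**Lemma III.4** (Performance in the true system). *For small $\sigma$, this strategy satisfies*
$$\Big\|\sum_{t\le n}\rho_t^2\Big\|_{L^2}\le c\,(n+|x|^2/\sigma^2)\quad\text{given }X_1=x, \tag{III.8}$$
$$D(\mathbf P_{Y^n}\|q^\sigma_{\lambda'})+D(\mathbf P_{Y^n}\|q_{\lambda'})+\mathbf E|S_{n+1}|^2\le c\sigma^2n+o(n). \tag{III.9}$$
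*Fix a bound on $\mathbf E|X_1|^4$. There are $\delta_0,\sigma_0>0$ such that, for $|\lambda'-\lambda|\le\delta_0$, $\sigma\le\sigma_0$ and $n\ge n_0(\sigma)$,*
$$\mathbf EG_n\ge n(V_1-8\varepsilon), \tag{III.10}$$
*where $G_n$ is formed with $\lambda'$.*

*Proof.* By (II.6), (A3) and Lemma II.2.(d), there is $c_0>0$ such that
$$\int e^{c_0\sum\rho_t^2}\,q^\sigma_{\lambda'}(y^n)\,dy^n\le e^{cn}.$$
Use the change of measure $e^{\mathcal H_\sigma-\mathcal H_0}$ from Step #1, together with $\mathcal H_\sigma\ge0$. This gives
$$\mathbf E\Big[\exp\Big(c_0\sum_t\rho_t^2-\mathcal H_0-cn\Big)\Big|X_1=x\Big]\le1 .$$
The positive part of the exponent is thus bounded in $L^2$. Since $\mathcal H_0\le c\sum_t\xi_t^2$, the bound (III.1) gives (III.8).

The first term of (III.9) is bounded by (III.2). The second is then bounded by Lemma II.2.(d) and (III.8). For the third, the variational formula for divergence and (II.6) give
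$$-\mathbf E\log v(\chi_{n+1})\le D(\mathbf P_{Y^n}\|q_{\lambda'})+\log\big(e^{-nP(\lambda')}\mathcal L_{\lambda'}^n1(0)\big).$$
Now apply Lemma II.2.(a) and (b).

To prove (III.10), first consider one block under $\tilde{\mathbf P}$, started at $\chi\in E_i$ with $i\ge1$. We use three total variation distances.

- Let $d_t$ be the distance between the law of $(Y^t,\nu^t)$ and the corresponding marginal of $\mathbf Q^i$.
- Let $\alpha_t$ be the $\mathbf Q^i$-mean distance between $q_\lambda(\cdot|\chi^i_t)$ and $q_{\lambda'}(\cdot|\chi_t)$. The two states start from $\chi^i$ and $\chi$ and are driven by the same outputs.
- Let $\beta_t$ be the distance between that marginal of $\mathbf Q^i$ and its image under $y_t\mapsto y_t+\sigma K_t^{1/2}\nu_t$.

The triangle inequality gives $\tilde{\mathbf P}(Z_t\ne Z'_t)\le2d_{t-1}+\alpha_t$. Hence
$$d_t\le3d_{t-1}+\alpha_t+\beta_t,\qquad d_0=0.$$
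By Lemma II.2.(c) and compactness, $\alpha_t$ is uniformly small when the cells and $\delta_0$ are small. Translation is continuous in $L^1$ and $K_t$ is bounded, so $\beta_t\to0$ as $\sigma\to0$, uniformly in $\chi$. The function $\Psi$ is uniformly continuous in $\chi_1$. We can therefore arrange that the $\tilde{\mathbf P}$-mean of $\Psi$ is at least $\mathbf E_{\mathbf Q}[\Psi\,|\,\chi_1\in E_i]-\varepsilon$ for every $\chi\in E_i$.

If (III.10) fails, it fails along a sequence with $\sigma\to0$, $\lambda'\to\lambda$, and $n$ as large as we wish. Along it, consider the law of the state at the start of a block, averaged over blocks. These laws are tight by (III.8). By (III.9) and Pinsker's inequality, each limit point is invariant for the $L$-step $q_\lambda$-chain. So the laws converge to $\pi$.

By (III.2) and the chain rule, the true and reference conditional laws of a block are asymptotically equal in total variation, on average over blocks. The average of $\mathbf E\Psi$ over blocks therefore has lower limit at least $\mathbf E_{\mathbf Q}\Psi-3\varepsilon$.

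The windows that cross block boundaries cost at most $\varepsilon$ per step, and Lemma II.3.(c) costs another $\varepsilon$. Since $G_n$ is affine in the multiplier, replacing $\lambda$ by $\lambda'$ costs $O(|\lambda'-\lambda|)$ per step. Thus $\liminf\mathbf EG_n/n\ge V_1-7\varepsilon$, a contradiction. ∎

*Step #5. Direct coding theorem.* A *frame* consists of $n$ steps of the above strategy, followed by $\lceil\sqrt n\rceil$ idle steps with $A_t=-h(S_t)$. Each frame uses a fresh seed and restarts $(\chi,\hat e)$ from zero. The plant states at the starts of frames form a Markov chain.

During idle steps $Y_t=\sigma\eta_t$, so $|S_{t+1}|\le r|S_t|+c+c\sigma|\eta_t|$. By (III.1) and (III.8), a frame started at $x$ ends at a state $X'$ with
$$\|X'\|_{L^4}\le c+c\theta^{\sqrt n}(\sqrt n+|x|/\sigma)\le c'+|x|/2$$
for large $n$, where $c'$ does not depend on $n$ or $\sigma$. Given everything except the last $W^x$, the state $X'$ is Gaussian with a fixed positive definite covariance. So on each compact set of initial states, the transition kernel dominates a multiple of Lebesgue measure on the unit ball.

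We use the following consequence of [22, Theorems 15.0.1 and 16.0.1]. A chain with this drift and minorization has a unique invariant law, and it converges to that law geometrically in the total variation norm weighted by $1+|x|^4$. Here the invariant law has $L^4$ norm at most $2c'$, so the preceding lemmas apply to it.

Under this law, let $\kappa_{\lambda'}$ be the mean cost per step of a frame. Let $I_{\lambda'}$ be the mean, per step of the frame, of the decoding metric
$$\imath(\Theta,Y^n)=\log\frac{\tilde p(Y^n|\Theta)}{q^\sigma_{\lambda'}(Y^n)} .$$
By (III.9), the idle steps have total mean cost at most $c\sigma^2n+o(n)$. Combine (II.6), Lemma II.2.(d), (III.5) and Lemma III.4. For small $\sigma$, and then large $n$, we obtain
$$I_{\lambda'}-\lambda'\kappa_{\lambda'}\ge p\log\tfrac1\sigma+P(\lambda')+\sigma(V_1-9\varepsilon),\qquad|\lambda'-\lambda|\le\delta_0 . \tag{III.11}$$

We next meet the cost constraint. We have
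$$-\mathbf E\log q^\sigma_{\lambda'}(Y^n)=H(Y^n)+D(\mathbf P_{Y^n}\|q^\sigma_{\lambda'}),\qquad H(Y^n)-\mathbf E\sum_t\Phi_\lambda\le\log\mathcal L_\lambda^n1(0).$$
With (III.5) and (III.9), these give $I_{\lambda'}-\lambda\kappa_{\lambda'}\le p\log\frac1\sigma+P(\lambda)+c\sigma$. Subtracting this from (III.11),
$$(\lambda-\lambda')(\kappa_{\lambda'}-\kappa)\ge P(\lambda')+\lambda'\kappa-V_0-c\sigma .$$
The minimizer in (II.4) is unique, so $\kappa_{\lambda-\delta_0}\ge\kappa-\sigma^2\ge\kappa_{\lambda+\delta_0}$ for small $\sigma$. Bisection gives $\lambda_1,\lambda_2$ with
$$|\lambda_1-\lambda_2|\le\sigma^2,\qquad \kappa_{\lambda_1}\ge\kappa-\sigma^2\ge\kappa_{\lambda_2}.$$

Use frames of the first type and then frames of the second type, in the proportion that gives cost $\kappa-\sigma^2$. The costs $\kappa_{\lambda'}$ are bounded and $P$ is locally Lipschitz. So (III.11) shows that the mean metric per step satisfies
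$$I\ge p\log\tfrac1\sigma+V_0+\sigma(V_1-10\varepsilon).$$

Now fix $n$ and let the number of frames grow, with total length $N$. Give each message independent seeds for all frames, and decode by maximizing the summed metric.

By the ergodic theorem and the convergence quoted above, the true message has metric at least $N(I-\delta)$ with probability tending to one, for every $\delta>0$. For an independent seed $\Theta'$ we have $\mathbf Ee^{\imath(\Theta',y^n)}=1$ for almost every $y^n$. A wrong message therefore reaches the same level with probability at most $e^{-N(I-\delta)}$. Hence the ensemble error probability vanishes at every rate below $I$.

The ensemble cost tends to $\kappa-\sigma^2$. Since $\gamma\ge0$, Markov's inequality shows that a fraction of codebooks bounded away from zero satisfies (I.2). Among them we can choose codebooks with vanishing error probability. Intermediate lengths are reached by padding with idle steps.

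Since $\varepsilon$ was arbitrary, this and Lemma III.3 prove Theorem II.1. ∎

## IV. The Signalling Term and Applications

Let $\mathcal Y_k$ be the $\sigma$-field generated by $(\chi_j,Y_j)_{j\le k}$ in the stationary chain. Put $b_k=\mathbf E[g_0|\mathcal Y_k]-\mathbf E[g_0|\mathcal Y_{k-1}]$.

For a law $\mu$ on $\mathbb R^p$ with finite variance, let $\operatorname{mc}(\mu)$ be the largest value of $\mathbf E\zeta^T\nu$ over couplings of $\zeta\sim\mu$ and $\nu\sim\mathcal N(0,I)$. A monotone coupling in one coordinate shows that $\operatorname{mc}(\mu)>0$ unless $\mu$ is a point mass.

**Theorem IV.1** (When signalling helps). *Suppose Assumptions I.1 hold and $\kappa>\kappa_0$.*

*(a) We have*
$$\sup_{k\ge1}\mathbf E\operatorname{mc}\big(\mathrm{Law}(b_k|\mathcal Y_{k-1})\big)\le V_1\le\mathbf E\operatorname{mc}\big(\mathrm{Law}(g_0|\mathcal Y_0)\big).$$
*In particular, $V_1=0$ if and only if $g_0$ is $\mathcal Y_0$-measurable. The two bounds coincide if $g_0$ is $\mathcal Y_1$-measurable.*

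*(b) Suppose also that $x\mapsto f(x,a,a+h(x))$ is a contraction, uniformly in $a$. Then codes without feedback achieve at most $p\log(1/\sigma)+V_0+o(\sigma)$.*

*Proof.* (a) The upper bound holds because $\nu_0$ is $\mathcal N(0,I)$ given $\mathcal Y_0$.

For the lower bound, fix $k\ge1$. Conditionally on $\mathcal Y_{k-1}$, generate $\nu_0$ from $b_k$ and a fresh uniform variable by an optimal coupling. Generate every $\nu_t$ by the shifted rule. Then $\nu_0$ is independent of $\mathcal Y_{k-1}$ and the earlier uniform variables, which together determine all earlier innovations. So the coupling is causal, and $\mathbf Eg_0^T\nu_0=\mathbf Eb_k^T\nu_0$. The last two assertions follow from
$$g_0=\mathbf E[g_0|\mathcal Y_0]+\sum_{k\ge1}b_k.$$

(b) By contraction and Lemma II.1, the pair $(\chi_t,Y_t)$ is within $c\theta^t|X_1|+c\sigma\sum_{j\le t}\theta^{t-j}|W_j|$ of its value in the noiseless system started at $0$. Without feedback, that value is a function of $\Theta$. In the limit taken in Lemma III.3, $\nu_0$ is therefore independent of the entire chain. Hence $\mathbf Eg_0^T\nu_0=0$, and that proof applies with $0$ in place of $V_1$. ∎

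Now let $f=Fx+Ba+\varphi(y)$ and $h=Cx$, and put $\bar F=F-BC$. The matrix $\Lambda(x,a)$ is constant, and $(K_t,M_t)$ converges to its steady-state value $(K,M)$.

Because $\Sigma_t$ forgets its initial value, we may compute $g_0$ from windows started at $\Sigma=0$. On such a window $m$ is the Kalman smoother. So $m_t-\hat e_t$ is a deterministic linear combination of the $\nu_j$ with $j\ge t$. By (II.3) and (II.8), up to a $\mathcal Y_0$-measurable term,
$$g_0=-\lambda K^{1/2}(M-B)^T\sum_{j\ge1}(\bar F^T)^{j-1}\nabla_s\ell^\circ(S_j,Y_j),\qquad\ell^\circ(s,y)=\gamma(s,y-Cs). \tag{IV.1}$$
The omitted term does not affect (II.9).

**Theorem IV.2** (Explicit cases). *Let $K_W\succ0$ and $\mathbf E|X_1|^4<\infty$.*

*(a) LQG-POSS. Let $\varphi=0$ and $\gamma=|x|^2_Q+|a|_R^2$, with $Q\succeq0$, $R\succ0$, $(F,Q^{1/2})$ detectable and $\bar F$ Schur stable. Let $\Pi$ be the stabilizing solution of the control Riccati equation, and set*
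$$\bar R=R+B^T\Pi B,\qquad\Gamma=\bar R^{-1}B^T\Pi F,\qquad N_k=\bar R^{1/2}(C-\Gamma)\bar F^{k-1}(M-B)K^{1/2}.$$
*Then, for $\kappa>0$,*
$$V_0=\frac p2\log\frac\kappa p-\frac12\log\det(\bar RK),\qquad V_1=\sqrt{\frac p\kappa}\ \sup_{\beta}\sum_{k\ge1}\operatorname{tr}(N_k^T\beta_k).$$
*The supremum is over series $\beta(z)=\sum_{k\ge1}\beta_kz^k$ with real matrix coefficients and $\|\beta\|_{H^\infty}\le1$. If $d=p=1$, then*
$$V_1=|C-\Gamma|\,|M-B|\sqrt{\bar RK/\kappa}. \tag{IV.2}$$

*(b) Nonlinear autoregression. Let $d=p=1$, $F=B=0$, $C=1$ and $\gamma=x^2+a^2$. Let $\varphi$ be $C^3$ with bounded derivatives of orders 1 to 3, and let $\kappa>\kappa_0$. Write $\mathsf Q(\cdot|s)$ for the quantile function of $q_\lambda(\cdot|\chi)$ in steady state, and $\mathsf N$ for the standard normal distribution function. Then*
$$V_1=2\lambda|M|\sqrt K\ \mathbf E\int_0^1\mathsf Q(u|S_1)\,\mathsf N^{-1}(u)\,du .$$
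*An optimal coupling is $Y_t=\mathsf Q(\mathsf N(\pm\nu_{t-1})|S_t)$, where the sign is that of $M$.*

*Proof.* (a) Assumption (A2) holds after a linear change of state coordinates. Detectability gives $\Xi_0\succ0$ with $Q+\Xi_0-F^T\Xi_0F\succ0$, and a small multiple of $\Xi_0$ verifies (A3).

The Gaussian integrals $\mathcal L_\lambda^n1$ follow the control Riccati recursion. In the limit, the identity
$$\ell^\circ(s,y)+|\bar f(s,y)|_\Pi^2=|s|^2_\Pi+|y-(C-\Gamma)s|^2_{\bar R} \tag{IV.3}$$
gives
$$P(\lambda)=-\tfrac p2\log(2e\lambda)-\tfrac12\log\det(\bar RK),\qquad Y_t=(C-\Gamma)S_t+(2\lambda\bar R)^{-1/2}\zeta_t,$$
with $\zeta_t$ i.i.d. standard normal. Hence $\lambda(\kappa)=p/(2\kappa)$, and $V_0$ follows.

Differentiate (IV.3) in $s$ and substitute in (IV.1). The terms in $\Pi$ telescope. Up to a $\mathcal Y_0$-measurable term, this leaves $g_0=\sqrt{2\lambda}\sum_{k\ge1}N_k^T\zeta_k$.

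For a causal coupling, the matrices $\beta_k=\mathbf E\zeta_k\nu_0^T$ vanish for $k\le0$. They are the cross-covariances of two standard white sequences, so their symbol has norm at most one. Conversely, every such symbol defines a jointly Gaussian causal coupling. In the scalar case, the Schwarz lemma gives $|\sum_k\bar F^{k-1}\beta_k|\le1$, with equality for $\beta(z)=\pm z$.

(b) Here $\bar F=0$. By (IV.1), $g_0=2\lambda M\sqrt K\,Y_1$ up to a $\mathcal Y_0$-measurable term. Apply Theorem IV.1.(a). On the line, the monotone coupling maximizes covariance. ∎

**Remark IV.1.** In (IV.2) take $B=Q=0$ and $R=1$. The noise is then ARMA(1,1), with spectral factor $(1+\alpha z)/(1+\beta z)$, where $\beta=-F$ and $\alpha=CM-F$. With $\mathrm{SNR}=\kappa/(\sigma^2K)$, the expansion (I.3) becomes
$$\tfrac12\log\mathrm{SNR}+|\alpha-\beta|\,\mathrm{SNR}^{-1/2}+o(\mathrm{SNR}^{-1/2}).$$
This agrees with the expansion of Kim's exact formula [6], [7]. Also, (IV.2) is positive exactly when $C\ne\Gamma$ and $B\ne M$. These are the two nondegeneracy conditions in [9, Theorem 3].

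## V. Conclusion

Under Assumptions I.1, the CC capacity is determined up to $o(\sigma)$ without the nonlinear filter or a distribution over filters. Each of the three Riccati equations in the LQG solution of [1] has a nonlinear counterpart. The first filtering equation becomes (II.2). The control equation becomes the eigenvalue problem for $\mathcal L_\lambda$. The second filtering equation is replaced by the transport problem (II.9).

The result is asymptotic in $\sigma$, and $V_1$ is in general given by a variational formula. Non-minimum-phase systems, non-square systems and degenerate noise are not covered.

## VI. Appendix

### A. Proof of Lemma II.1

The matrix $\Sigma_{t+1}$ is the minimum over gains $M$ of
$$(F_t-MC_t)\Sigma_t(F_t-MC_t)^T+[I,-M]K_W[I,-M]^T,$$
and the minimum is attained at $M_t$. The choice $M=B_t$ gives $\|\Sigma_{t+1}\|\le r^2\|\Sigma_t\|+c$, which provides $b$.

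The choice $M=M_t$ gives $\Sigma_{t+1}\succeq J_t\Sigma_tJ_t^T+I/c$. Hence $J_t\Sigma_tJ_t^T\preceq\theta^2\Sigma_{t+1}$, and $\Sigma_t\succeq I/c$ for $t\ge2$. Iterating gives the bound on products.

The map $T$ has bounded first and second derivatives. Its derivative in $\chi$ is block triangular, with diagonal blocks $\partial_s\bar f$ and $\delta\Sigma\mapsto J_t\,\delta\Sigma\,J_t^T$. Products of either diagonal block decay exponentially. The chain rule gives both derivative bounds, after enlarging $\theta$. ∎

### B. Proof of Lemma II.2

Write $\Phi_t=\Phi_\lambda(\chi_t,y_t)$ and $v_n=\mathcal L_\lambda^n1$. By (A1) and (A3),
$$\rho^2/c-c\le\Phi\le c\rho^2,\qquad |\nabla\Phi|+\|\nabla^2\Phi\|\le c\rho.$$

*1) Moments.* Let $\mu_n$ be the law of $y^n$ with density $e^{-\sum\Phi_t}/v_n(\chi_1)$. Put $a_t=\mathbf E_{\mu_n}\rho_t^2$ for $t\le n$, and $a_t=0$ for $t>n$. We claim that
$$a_t\le c(1+\theta^t|s_1|^2). \tag{VI.1}$$

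The law $\mu_n$ minimizes $\mathbf E\sum\Phi_t-H(y^n)$. Compare it with the law obtained by replacing $y_j,\dots,y_k$ by independent standard normal vectors, and mark the new quantities with primes.

- For any $\delta>0$, the entropy falls by at most $\sum_{t=j}^k(\delta a_t+c_\delta)$.
- For $j\le t\le k$, we have $\mathbf E\Phi'_t\le c(1+\theta^{t-j}\mathbf E|s_j|^2)$.
- For $t>k$, Lemma II.1 gives $|\Phi'_t-\Phi_t|\le c\theta^{t-k}(\rho_t^2+|\chi'_{k+1}-\chi_{k+1}|^2)$.

Taking $\delta$ small, we obtain
$$\sum_{t=j}^ka_t\le c\Big(k-j+1+\mathbf E|s_j|^2+\sum_{t>k}\theta^{t-k}a_t\Big).$$
This also holds for $k>n$.

Fix $t_0\le n$, and take $j=\max(1,t_0-i)$ and $k=t_0+i$. Multiply by $e^{-\epsilon i}$ and sum over $i\ge0$. With $U=\sum_te^{-\epsilon|t-t_0|}a_t$, the result is
$$\frac U{1-e^{-\epsilon}}\le c_\epsilon(1+e^{-\epsilon t_0}|s_1|^2)+cU\sum_{l\ge0}(\theta e^\epsilon)^l .$$
For small $\epsilon$ the last term is absorbed on the left. This proves (VI.1).

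*2) Eigenfunction.* Differentiate $v_n$ under the integral. Lemma II.1 and (VI.1) give
$$|\nabla v_n|\le c(1+|s|)v_n,\qquad\|\nabla^2v_n\|\le c(1+|s|)^2v_n . \tag{VI.2}$$
By Jensen's inequality and (VI.1),
$$v_n(0)/v_{n-1}(0)=\mathbf E_{\mu_{n-1}}v_1(\chi_n)\ge1/c.$$
Also $v_n(\chi)\le ce^{-|s|^2/c}\sup v_{n-1}$. Use this bound for large $|s|$ and (VI.2) for bounded $|s|$. The ratio $r_n=\sup v_n/v_n(0)$ then satisfies $r_n\le\max(c,r_{n-1}/2)$, so it is bounded.

The sequence $\sup v_n$ is submultiplicative. Hence $P$ exists, is finite, and satisfies $v_n(0)\ge e^{nP}/c$. The functions $\frac1n\log v_n(0)$ are convex in $\lambda$, so they converge locally uniformly.

For $0<\beta<e^{-P}$, put
$$w_\beta=\frac{\sum_{n\ge0}\beta^nv_n}{\sum_{n\ge0}\beta^nv_n(0)}.$$
These functions are uniformly bounded and satisfy (VI.2). The denominator diverges as $\beta\uparrow e^{-P}$, so $\beta\mathcal L_\lambda w_\beta-w_\beta\to0$.

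By Arzelà–Ascoli and dominated convergence, a subsequence converges to a bounded positive eigenfunction $v$ with $v(0)=1$. It satisfies (VI.2), with the second bound read as a local Lipschitz bound on $\nabla v$. The eigenvalue equation gives $v\le ce^{-|s|^2/c}$. So $v$ is Lipschitz and obeys the bounds in (b).

*3) Invariant law.* The density $\beta^te^{-\sum_{j\le t}\Phi_j}w_\beta(\chi_{t+1})/w_\beta(\chi_1)$ is a combination of marginals of the $\mu_n$, with nonnegative weights of sum at most one. By Fatou's lemma, (VI.1) holds for the $q_\lambda$-chain. The chain is Feller, so it has an invariant law $\pi$ with a finite second moment.

Consider the laws of $Y^n$ from two initial states. By (II.5), Lemma II.1, (VI.1) and (VI.2), their relative entropy is bounded in $n$, in both directions. The laws of the infinite output sequences are therefore equivalent.

A common output sequence drives the two states together. So, for any two ergodic invariant laws of the $L$-step chain, the Birkhoff averages of every bounded Lipschitz function agree. Hence the invariant law is unique.

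*4) Uniqueness and continuity of $v$.* Since $q_\lambda>0$, the support $\mathbb K$ of $\pi$ is invariant under every $T(\cdot,y)$.

Let $w>0$ be continuous, with $\mathcal L_\lambda w\le e^Pw$. For each constant $a$, the process $\min(w/v,a)(\chi_t)$ is a bounded, stationary, ergodic supermartingale. It is therefore constant. Thus *$w/v$ is constant on $\mathbb K$*.

If $w$ is also a bounded Lipschitz eigenfunction, rescale it so that $w=v$ on $\mathbb K$. Lemma II.1 gives
$$|w-v|(\chi)=e^{-nP}|\mathcal L_\lambda^n(w-v)(\chi)|\le c\theta^n\operatorname{dist}(\chi,\mathbb K)\,e^{-nP}v_n(\chi)\to0 .$$
This proves uniqueness. All bounds are locally uniform in $\lambda$, so compactness and uniqueness make $v$ jointly continuous in $(\lambda,\chi)$. Scheffé's lemma completes (c).

*5) Strict convexity.* Suppose $P$ is affine on $[\lambda_1,\lambda_2]$, and let $\lambda$ be the midpoint. By Cauchy–Schwarz, $w=\sqrt{v_{\lambda_1}v_{\lambda_2}}$ satisfies $\mathcal L_\lambda w\le e^{P(\lambda)}w$. By 4), equality holds on $\mathbb K$. Hence $q_{\lambda_1}=q_{\lambda_2}$ there.

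Along every path that starts in $\mathbb K$, it follows that
$$(\lambda_2-\lambda_1)\sum_{t\le n}\ell(s_t,y_t)=n\big(P(\lambda_1)-P(\lambda_2)\big)+\log\frac{v_{\lambda_2}}{v_{\lambda_1}}(\chi_{n+1})-\log\frac{v_{\lambda_2}}{v_{\lambda_1}}(\chi_1).$$
Take $y^n=(y_1,0,\dots,0)$ with $|y_1|\to\infty$. Choose $n$ of order $\log|y_1|$ so that $\chi_{n+1}$ stays bounded. The left side grows like $|y_1|^2$ and the right side is $O(n)$, a contradiction.

*6) Existence of the minimizer.* Use i.i.d. Gaussian outputs of variance $1/\lambda$ in the variational characterization of $\mu_n$. This gives $P(\lambda)\ge\frac p2\log\frac1\lambda-c$ as $\lambda\to0$.

Next, take noiseless output sequences of average cost at most $\kappa_0+\epsilon$, and perturb each coordinate by at most $\epsilon$. By (A2) and (A3), the average of $\ell$ stays below $\kappa_0+c\epsilon$. Hence $P(\lambda)\ge-\lambda(\kappa_0+c\epsilon)-c_\epsilon$, with constants independent of $\lambda$.

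For $\kappa>\kappa_0$, the function $P(\lambda)+\lambda\kappa$ therefore tends to infinity at both ends of $(0,\infty)$. This completes (a).

*7) Smoothing.* Write $q=q_\lambda(\cdot|\chi)$ and $\rho=1+|s|+|y|$. By (VI.2) and Taylor's formula,
$$|q(y+u)+q(y-u)-2q(y)|\le c|u|^2(\rho+|u|)^2e^{c|u|(\rho+|u|)}q(y).$$
Average over $u\sim\mathcal N(0,\sigma^2K)$. For small $\sigma$ this gives $q^\sigma_\lambda/q_\lambda\le1+c\sigma^2\rho^2e^{c\sigma^2\rho^2}$, which implies (d). ∎

### C. Proof of Lemma II.3

(a) The linear map $(e,\eta)\mapsto w^0$ is bounded. Its inverse is given by
$$e_{t+1}=(F_t-B_tC_t)e_t+[I,-B_t]w^0_t,\qquad \eta_t=C_te_t+[0,I]w_t^0.$$
By (A2), the inverse is bounded uniformly in $n$. Since $|e|_\Lambda^2=2\mathcal H_0(e,0)$, part (a) follows.

(b) Consider block matrices built from the data on a time interval. Call such a matrix *local* if it has two properties.

- Its $(i,j)$ block is $O(\theta^{|i-j|})$.
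- When the interval is shortened, this block changes by $O(\theta^{|i-j|+d(j)})$, where $d(j)$ is the distance from $j$ to the removed times.

Products and transposes of local matrices are local, with a larger $\theta$. Bounded band matrices whose blocks depend only on neighbouring times are local. The map $\nu\mapsto\eta$ is local, by (II.3) and (A2).

By (a), $\Lambda^{-1}=c^{-1}\sum_{l\ge0}(I-\Lambda/c)^l$. The $l$-th term has norm at most $\theta^l$ and bandwidth $l$, and its $j$-th block column uses only data within distance $l+1$ of $j$. So $\Lambda^{-1}$ is local. The map $\eta\mapsto m$ is $\Lambda^{-1}$ times a band matrix, so it is local too.

In (II.8), the coefficient of $(m_t,\eta_t)$ has two parts. One is a gradient of $\gamma$, of size $O(\rho_t)$. The other is a bounded combination of the blocks of $\Lambda^{-1}$ near $(t,t)$. Consequently,
$$|g_{t,n}|\le c\sum_j\theta^{|j-t|}\rho_j,\qquad|g_{t,n}-g_t^{(k)}|\le c\theta^k\sum_j\theta^{|j-t|}\rho_j\quad(k<t\le n-k). \tag{VI.3}$$
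Applied to nested windows of the stationary chain, this proves (b).

(c) The first bound in (VI.3) and Cauchy–Schwarz give $\mathbf E|G_n|\le cn$. They also show that each of the $2k$ boundary terms has mean $O(n^{3/4})$. By the second bound, replacing the remaining $g_{t,n}$ by $g_t^{(k)}$ changes the mean by at most $c\theta^kn$.

Fix $k$ large. By Hölder's inequality, the average over $t$ of $\mathbf E|(g_t^{(k)})^T\nu_t|^{4/3}$ is bounded. The time-averaged laws of the windows are uniformly tight. We may therefore take $\psi_t$ to be $(g_t^{(k)})^T\nu_t$ times a continuous, compactly supported cutoff that equals one on a sufficiently large compact set. The same estimates hold for every causal coupling. ∎

## References

[1] C. D. Charalambous and S. Louka, "Signalling and control in nonlinear stochastic systems: An information state approach with applications," arXiv:2407.18588, 2024.

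[2] C. D. Charalambous, S. Louka and P. A. Stavrou, "Information-theoretic meta dynamic programming for signalling and control of POMDPs," arXiv:2606.17743, 2026.

[3] S. Tatikonda and S. Mitter, "The capacity of channels with feedback," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] H. Wu, G. Chen and D. Gündüz, "Actions speak louder than words: Rate-reward trade-off in Markov decision processes," arXiv:2502.03335, 2025.

[5] T. M. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[6] Y.-H. Kim, "Feedback capacity of stationary Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[7] D. Fay and O. Sabag, "Feedback capacity of stationary Gaussian channels: An optimal Schalkwijk–Kailath scheme," arXiv:2609.12069, 2026.

[8] O. Sabag, V. Kostina and B. Hassibi, "Feedback capacity of Gaussian channels with memory," arXiv:2207.10580, 2022.

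[9] A. Rips and O. Sabag, "Communication over LQG control systems: A convex optimization approach to capacity," arXiv:2509.17002, 2025.

[10] S. Butman, "A general formulation of linear feedback communication systems with solutions," *IEEE Trans. Inf. Theory*, vol. 15, 1969.

[11] O. Shayevitz and M. Feder, "Optimal feedback communication via posterior matching," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[12] J. Picard, "Efficiency of the extended Kalman filter for nonlinear systems with small noise," *SIAM J. Appl. Math.*, vol. 51, 1991.

[13] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes II*, 2nd ed. Springer, 2001.

[14] R. E. Mortensen, "Maximum-likelihood recursive nonlinear filtering," *J. Optim. Theory Appl.*, vol. 2, 1968.

[15] E. Todorov, "Efficient computation of optimal actions," *Proc. Natl. Acad. Sci. USA*, vol. 106, 2009.

[16] D. Ruelle, "Probability estimates for continuous spin systems," *Commun. Math. Phys.*, vol. 50, 1976.

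[17] R. Lassalle, "Causal transport plans and their Monge–Kantorovich problems," *Stoch. Anal. Appl.*, vol. 36, 2018.

[18] J. Backhoff, M. Beiglböck, Y. Lin and A. Zalashko, "Causal transport in discrete time and applications," *SIAM J. Optim.*, vol. 27, 2017.

[19] A. Lapidoth and S. M. Moser, "Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[20] M. Hairer, J. C. Mattingly and M. Scheutzow, "Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations," *Probab. Theory Relat. Fields*, vol. 149, 2011.

[21] S. Demko, W. F. Moss and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, 1984.

[22] S. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.
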